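\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\V}{\mathcal V}
\newcommand{\dd}{\,\mathrm d}

\title{\Large\bf Sharp stability of Jensen's inequality in geodesic spaces with lower bounded curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(M,d)$ be a complete geodesic space with a lower curvature bound in the sense of Alexandrov, and let $x^*$ be a barycenter of $\mu\in\mathcal P_2(M)$. Let $f\in L^1(\mu)$ be $\alpha$-convex up to an additive error $\e$, along geodesics ending in a set of full measure. Suppose that $f$ is finite at $x^*$ and satisfies a one-sided Lipschitz-type bound there. We prove that Jensen's inequality holds with a dimension-free error of order $\e^{1/3}$, and with an error of order $\e^{1/2}$ if $M$ has finite dimension or $\mu$ has finite support. Under these assumptions both exponents are optimal. The second is optimal even for three points and for Lipschitz functions that are $\e$-convex along all geodesics, although the Euclidean error is then linear in $\e$. For real-valued functions that are exactly $\alpha$-convex, lower semicontinuity at the single point $x^*$ suffices, and an example on a non-negatively curved surface shows that it cannot be omitted.
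\end{abstract}

\section{Introduction}

Jensen's inequality turns a statement about pairs of points, convexity, into a statement about arbitrary probability measures. In $\R^n$ this passage is robust. By the theorem of \citet{HU}, a function that satisfies the convexity inequality up to an error $\e$ is within $C_n\e$ of a convex function, so it satisfies Jensen's inequality up to an error linear in $\e$. This paper studies how robust the passage is in a space about which we know only a lower curvature bound.

Let $(M,d)$ be a geodesic space and let $\mathcal P_2(M)$ be the set of its Borel probability measures with finite second moment. For $\mu\in\mathcal P_2(M)$, put
\[\V_\mu(x):=\int_M d^2(x,y)\dd\mu(y),\qquad \V^*_\mu:=\inf_M\V_\mu .\]
A minimizer $x^*$ of $\V_\mu$ is a barycenter of $\mu$. Jensen's inequality for an $\alpha$-convex function $f$ asserts that
\[J:=f(x^*)-\int_M f\dd\mu+\frac\alpha2\V^*_\mu\]
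is non-positive. Results of this kind are due to \citet{EM} on manifolds, to \citet{St} and \citet{Yo} under upper curvature bounds, and to \citet{AC} and \citet{KP} in Wasserstein spaces.

Under a lower curvature bound, \citet[Theorem 1.1]{Pa} proved that $J\le0$ when $M$ is Polish and $f:M\to\R$ is $\alpha$-convex along all geodesics, locally Lipschitz at $x^*$, and positive or integrable. Later, \citet{HLZ} showed that $J\le 0$ whenever $f$ has a gradient flow starting from $x^*$, in the sense of the evolution variational inequality. For lower semicontinuous functions, such flows are available under a lower curvature bound and beyond; see \citet{Sa}, \citet[Theorem 3.15]{MS} and \citet{La}. Both arguments differentiate $f$, and so need convexity at arbitrarily small scales. They do not apply to the following class when $\e>0$.

\begin{defi}
Let $\alpha\in\R$, $\e\ge0$ and $A\subset M$. A function $f:M\to(-\infty,+\infty]$ is $(\alpha,\e)$-convex towards $A$ if, for all $z\in M$, $y\in A$ and $t\in(0,1)$, some geodesic $\gamma:[0,1]\to M$ from $z$ to $y$ satisfies
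\begin{equation}\label{eq:conv}
f(\gamma_t)\le(1-t)f(z)+tf(y)-\frac\alpha2t(1-t)d^2(z,y)+\e .
\end{equation}
\end{defi}

Since a lower curvature bound can always be decreased, we write it as $-k^2$ with $k\ge0$. Our main result is the following.

\begin{thm}\label{thm:main}
Let $(M,d)$ be a complete geodesic space with curvature at least $-k^2$. Let $x^*$ be a barycenter of $\mu\in\mathcal P_2(M)$ and put $\sigma:=(\V^*_\mu)^{1/2}$. Let $f:M\to(-\infty,+\infty]$ be $\mu$-integrable and $(\alpha,\e)$-convex towards a set of full $\mu$-measure. Suppose that $f(x^*)<+\infty$ and that, for some $L\ge0$,
\begin{equation}\label{eq:calm}
f(x)\ge f(x^*)-L\,d(x^*,x)-\frac{|\alpha|}2d^2(x^*,x)\quad\text{for all }x\in M.
\end{equation}
Put $K:=L\sigma+|\alpha|\sigma^2$.
\begin{enumerate}[label=\rm(\arabic*)]
\item We have
\[f(x^*)\le\int_Mf\dd\mu-\frac\alpha2\V^*_\mu+10\,\big((1+k\sigma)K^2\e\big)^{1/3}.\]
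\item If $M$ has Hausdorff dimension at most $n$, or if $\mu$ is carried by at most $n$ points, then
\[f(x^*)\le\int_Mf\dd\mu-\frac\alpha2\V^*_\mu+C\,(K\e)^{1/2},\]
where $C$ depends only on $n$ and $k\sigma$.
\end{enumerate}
\end{thm}

An $\alpha$-convex function that is $L$-Lipschitz near $x^*$ satisfies \eqref{eq:calm}, as one sees by taking $z=x^*$ and $t\to0$ in \eqref{eq:conv}. The theorem of Paris is therefore contained in the case $\e=0$. To our knowledge, no bound for $\e>0$ was available in this setting. For exactly convex functions, \eqref{eq:calm} can also be removed. Below, $B(x,r)$ is the closed ball.

\begin{thm}\label{thm:exact}
Let $M$, $\mu$ and $x^*$ be as in Theorem \ref{thm:main}. Let $f:M\to(-\infty,+\infty]$ be $\mu$-integrable and $(\alpha,0)$-convex towards $M$, and suppose that $x^*$ lies in the closure of $\{f<+\infty\}$. Then
\[\lim_{r\downarrow0}\,\inf_{B(x^*,r)}f\le\int_Mf\dd\mu-\frac\alpha2\V^*_\mu .\]
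In particular, $J\le0$ if $f$ is lower semicontinuous at $x^*$.
\end{thm}

For functions that are lower semicontinuous everywhere, this conclusion is the one given by the gradient flow results above, and we claim no novelty in that case. The closure condition is needed. Indeed, let $\mu$ be uniform on two antipodal points of a circle, let $f$ be $0$ on one closed half-circle joining them and $+\infty$ elsewhere, and let $x^*$ be the midpoint of the other half.

Our last result shows that the two exponents are optimal and that semicontinuity at $x^*$ cannot be omitted.

\begin{thm}\label{thm:sharp}
In each statement below, $M$ is a compact geodesic space of non-negative curvature, $\mu$ is uniform on a finite set, $x^*$ is a barycenter of $\mu$, and $\alpha=0$.
\begin{enumerate}[label=\rm(\alph*)]
\item For every $\e\in(0,1)$, there is an example in which $f$ is Lipschitz and $(0,\e)$-convex towards the support of $\mu$, with $K\le2$ and $J\ge\e^{1/3}/2$.
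\item There are absolute constants $c,C>0$ such that, for every small $\e>0$, there is an example in which $\dim M=6$, $\mu$ has three atoms, and $f$ is $C$-Lipschitz and satisfies \eqref{eq:conv} along every geodesic, with $K\le C$ and $J\ge c\,\e^{1/2}$.
\item There is an example in which $\dim M=2$, $\mu$ has three atoms, and $f:M\to\{0,1\}$ is convex along every geodesic, with $J=1$.
\end{enumerate}
\end{thm}

Example (a) uses the fact that convexity is required only towards the support. If \eqref{eq:conv} is required along all geodesics, our results place the best dimension-free exponent in $[1/3,1/2]$, and we do not determine it.

The proofs never differentiate $f$. We take an almost minimizer of a penalization of $f$ and move it a short way towards points of the support. As in \citet{Pa}, gradients of semiconcave functions are the geometric tool, but here they are applied to squared distances only. One move gives the exponent $1/3$. For the exponent $1/2$, we replace $\mu$ by a measure with boundedly many atoms, visit each atom once, and show that the second order errors cancel. Random and cyclic moves of this type come from the theory of inductive means \citep{St,Ho,OP}. The new point is that the cancellation needs no smoothness, no upper curvature bound and no convexity of $\V_\mu$.

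Section \ref{sec:prelim} states the geometric lemmas. Sections \ref{sec:main}, \ref{sec:exact} and \ref{sec:sharp} prove the three theorems. The longer proofs of lemmas are in Appendix \ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $M$ is a complete geodesic space with curvature at least $-k^2$ and more than one point. Geodesics are minimizing, have constant speed and are defined on $[0,1]$. We write $q_y:=d^2(y,\cdot)$. General references are \citet{BBI} and \citet{AKP}.

\subsection{Differentials and gradients}

The tangent cone $T_zM$ is the completion of the cone of initial velocities $\dot\gamma$ of geodesics issuing from $z$. It carries the norm $|v|$ and the pairing $\langle v,v'\rangle=|v||v'|\cos\sphericalangle(v,v')$.

We call $F:M\to\R$ semiconcave if it is locally Lipschitz and if each point has a neighborhood in which $F''$ is bounded above along unit speed geodesics. The directional derivatives of such a function extend to a positively homogeneous map $d_zF:T_zM\to\R$. Any Lipschitz constant of $F$ near $z$ is a Lipschitz constant of $d_zF$. By \citet[Theorem 11.4.2]{AKP}, there is a unique $g=\nabla F(z)\in T_zM$ such that
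\begin{equation}\label{eq:grad}
d_zF(v)\le\langle g,v\rangle\quad\text{for all }v\in T_zM,\qquad d_zF(g)=|g|^2.
\end{equation}

By triangle comparison, $q_y''\le2(1+k\,d(y,\cdot))$ along unit speed geodesics. Thus $q_y$ is semiconcave, and $|\nabla q_y(z)|\le2d(z,y)$. For any geodesic $\gamma$ from $z$ to $y$, the first variation inequality reads
\begin{equation}\label{eq:first}
d_zq_y(v)\le-2\langle\dot\gamma,v\rangle\quad\text{for all }v\in T_zM.
\end{equation}
The next lemma is a variant of a trigonometric bound of \citet{ZS}.

\begin{lem}\label{lem:hinge}
Let $\gamma$ be a geodesic from $z$ to $y$, let $w\in M$, and put $a=d(z,w)$ and $b=d(z,y)$. Then
\[d^2(w,y)\le a^2+b^2+d_zq_w(\dot\gamma)+k\,ab\min\{a,b\}.\]
\end{lem}

\subsection{The slope of a variance functional}

Let $\nu\in\mathcal P_2(M)$. Then $\V_\nu$ is semiconcave, the map $y\mapsto d_zq_y(v)$ is Borel, and
\[d_z\V_\nu(v)=\int_Md_zq_y(v)\dd\nu(y).\]
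The last two facts follow from dominated convergence when $v$ is the velocity of a geodesic, and then from density. Define
\[S_\nu(z):=\limsup_{w\to z}\frac{(\V_\nu(z)-\V_\nu(w))_+}{2d(z,w)},\qquad\Lambda_\nu(z):=1+k\,\V_\nu(z)^{1/2}.\]
Thus $-d_z\V_\nu(v)\le2S_\nu(z)|v|$, and $S_\nu$ vanishes at barycenters of $\nu$.

The following observation is the one behind polar vectors \citep[Section 11.5]{AKP}. Its bound does not depend on the geodesic, so we will need no measurable selection.

\begin{lem}\label{lem:beta}
Let $F$ be semiconcave, let $g=\nabla F(z)$, and put $\beta(y):=-\frac12d_zq_y(g)$. Then $d_zF(\dot\gamma)\le\beta(y)$ for every geodesic $\gamma$ from $z$ to $y$, and
\[\int_M\beta\dd\nu=-\tfrac12d_z\V_\nu(g)\le S_\nu(z)|g|.\]
Moreover, for all $z,w\in M$,
\begin{equation}\label{eq:upper}
\V_\nu(w)\le\V_\nu(z)+2S_\nu(z)d(z,w)+\Lambda_\nu(z)d^2(z,w).
\end{equation}
\end{lem}

\begin{proof}
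The first assertion combines \eqref{eq:grad} and \eqref{eq:first}, and the second follows from the formula for $d_z\V_\nu$. For $F=q_w$, Lemma \ref{lem:hinge} then gives
\[q_y(w)\le q_y(z)+\beta(y)+(1+k\,d(z,y))\,d^2(z,w).\]
Integrating in $y$ yields \eqref{eq:upper}.
\end{proof}

In a Hilbert space, one proves the next estimate by following a straight line of steepest descent. It remains true here, although geodesics need not extend.

\begin{lem}\label{lem:descent}
For all $\nu\in\mathcal P_2(M)$, $z\in M$ and $s>0$,
\[2sS_\nu(z)\le\V_\nu(z)-\inf_{B(z,s)}\V_\nu+\Lambda_\nu(z)s^2.\]
In particular, $S_\nu(z)^2\le\Lambda_\nu(z)(\V_\nu(z)-\V^*_\nu)$.
\end{lem}

\subsection{Finitely supported measures}

The next two lemmas give the exponent $1/2$. In the first, each move may change $q_p$ by an amount of order $t^2$, but a full cycle increases it by at most order $t^3$.

\begin{lem}\label{lem:cycle}
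Let $\nu=\sum_{i=1}^N\lambda_i\delta_{y_i}$ be a probability measure, where $\lambda_i>0$ and the $y_i$ need not be distinct. Put $R=2N+2$ and let $0<t\le1/R$. Suppose that $\V_\nu(p)=1$ and that $\V_\nu\ge1-C_0t^2$ on $B(p,Rt)$. Let $z_0\in B(p,t)$ and, for $1\le i\le N$, let $z_i$ be the point at time $\lambda_it$ of any geodesic from $z_{i-1}$ to $y_i$. Then $z_i\in B(p,(2i+1)t)$ and
\[q_p(z_N)\le q_p(z_0)+Ct^3,\]
where $C$ depends only on $N$, $k$ and $C_0$.
\end{lem}

\begin{lem}\label{lem:atoms}
There are constants $N$ and $C$, depending only on $n$ and $k$, with the following property. Suppose that $\dim M\le n$ and that $p$ is a barycenter of $\mu\in\mathcal P_2(M)$, with $\V_\mu(p)=1$. Let $f\in L^1(\mu)$, let $\mu(A)=1$, and let $0<s\le1$. Then there is a probability measure $\nu$, carried by at most $N$ points of $A$, such that
\[\int_Mf\dd\nu=\int_Mf\dd\mu,\qquad\V_\nu(p)=1,\qquad\V_\nu\ge1-Cs^2\ \text{ on }B(p,s).\]
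\end{lem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We begin with the effect of a single move.

\begin{lem}\label{lem:step}
Let $\nu,\nu'\in\mathcal P_2(M)$ and $\tau,\eta>0$. Let $f$ be $\nu$-integrable and $(\alpha,\e)$-convex towards a set of full $\nu$-measure. Suppose that $\Phi:=f+\V_{\nu'}/\tau$ has finite infimum and that $\Phi(z)\le\inf\Phi+\eta$. Then, for $t\in(0,1)$,
\begin{align*}
f(z)\le{}&\int_Mf\dd\nu-\frac\alpha2(1-t)\V_\nu(z)+\frac{\e+\eta}t\\
&+\frac1\tau\Big(-\frac12d_z\V_\nu(\nabla\V_{\nu'}(z))+t\Lambda_{\nu'}(z)\V_\nu(z)\Big).
\end{align*}
\end{lem}

\begin{proof}
Let $\beta$ be given by Lemma \ref{lem:beta} for $F=\V_{\nu'}$. For $\nu$-almost every $y$, choose a geodesic $\gamma$ from $z$ to $y$ satisfying \eqref{eq:conv}. Apply Lemma \ref{lem:hinge} to the part of $\gamma$ between $z$ and $\gamma_t$, and integrate in $w$ against $\nu'$. This gives
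\[\V_{\nu'}(\gamma_t)\le\V_{\nu'}(z)+t\beta(y)+t^2\Lambda_{\nu'}(z)q_y(z).\]
Since $\Phi(z)\le\Phi(\gamma_t)+\eta$, we obtain
\[f(z)\le f(y)-\frac\alpha2(1-t)q_y(z)+\frac{\e+\eta}t+\frac{\beta(y)+t\Lambda_{\nu'}(z)q_y(z)}\tau .\]
This inequality no longer involves $\gamma$, and we integrate it against $\nu$.
\end{proof}

Write $p=x^*$. Integrating \eqref{eq:calm} gives $J\le K$, so we may assume that $K>0$, and hence $\sigma>0$. We may also assume that $\e>0$, as the case $\e=0$ follows by a limit. Replace $d$ by $d/\sigma$ and $f$ by $(f-f(p))/K$. This changes $k$ into $k\sigma$ and $\e$ into $\e/K$, and reduces us to
\[\V_\mu(p)=1,\qquad f(p)=0,\qquad L+|\alpha|=1,\qquad J\le1.\]
In particular, $f\ge-d(p,\cdot)$ on $B(p,1)$.

For $0<\tau\le1$, the function $\Phi_\tau:=f+q_p/\tau$ is bounded below and vanishes at $p$. Given $\eta>0$, we can therefore choose $z$ with
\begin{equation}\label{eq:z}
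\Phi_\tau(z)\le\min\{0,\inf\Phi_\tau+\eta\}.
\end{equation}
By \eqref{eq:calm}, $(1-|\alpha|\tau/2)\,d(p,z)\le L\tau$. Since $1-|\alpha|\tau/2\ge\max\{L,1/2\}$, it follows that $d(p,z)\le\tau$ and $f(z)\ge-\tau$.

\medskip\noindent\emph{Proof of {\rm(1)}.}
Put $\Lambda=1+k$ and $h=(\Lambda\e)^{1/3}$. As $J\le1$, we may assume that $h<1$. Take $\tau=h/\Lambda$ and $t=h\tau$, and let $z$ satisfy \eqref{eq:z}. Inequality \eqref{eq:upper}, based at $p$, gives
\[1\le\V_\mu(z)\le1+\Lambda\tau^2=1+t.\]
Hence $|(1-t)\V_\mu(z)-1|\le t$ and $\Lambda_\mu(z)\le2\Lambda$. By Lemma \ref{lem:descent}, $S_\mu(z)\le\sqrt{2\Lambda t}=\sqrt2\,h$. We also have $|\nabla q_p(z)|\le2\tau$ and $\Lambda_{\delta_p}(z)\le1+k\tau\le2$. Lemma \ref{lem:step}, with $\nu=\mu$ and $\nu'=\delta_p$, now yields
\[J\le\tau+\frac t2+\frac{\e+\eta}t+2\sqrt2\,h+\frac{4t}\tau .\]
Here $t\le\tau\le h$ and $\e/t=t/\tau=h$. Letting $\eta\to0$, we get $J\le10h$.

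\medskip\noindent\emph{Proof of {\rm(2)}.}
Let $A$ be a set of full measure towards which $f$ is $(\alpha,\e)$-convex and on which $f$ is finite. If $\mu$ is carried by at most $n$ points, put $N=n$. Otherwise, take $N$ from Lemma \ref{lem:atoms}. Put $R=2N+2$ and $t=\sqrt\e$. If $t>1/R$, then $J\le1\le R\sqrt\e$. We may thus assume that $t\le1/R$.

In the first case let $\nu=\mu$. In the second, take $\nu$ from Lemma \ref{lem:atoms} with $s=Rt$. After splitting atoms if necessary, $\nu=\sum_{i=1}^N\lambda_i\delta_{y_i}$ satisfies the assumptions of Lemma \ref{lem:cycle}, with $y_i\in A$ and $\int f\dd\nu=\int f\dd\mu$.

Let $z_0$ satisfy \eqref{eq:z} with $\tau=t$. Define $z_1,\dots,z_N$ as in Lemma \ref{lem:cycle}, using geodesics that satisfy \eqref{eq:conv} at time $\lambda_it$. Below, implied constants depend only on $n$ and $k$. We have $\lambda_iq_{y_i}(p)\le1$ and $d(p,z_{i-1})\le Rt\le 1$. Therefore $-f(z_{i-1})\le Rt$ and $\lambda_iq_{y_i}(z_{i-1})=\lambda_iq_{y_i}(p)+O(t)$. By \eqref{eq:conv},
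\[f(z_i)-f(z_{i-1})\le\lambda_it\Big(f(y_i)-\frac\alpha2q_{y_i}(p)\Big)+\e+O(t^2).\]
Summing over $i$ and using Lemma \ref{lem:cycle}, we find
\[-\eta\le\Phi_t(z_N)-\Phi_t(z_0)\le-tJ+N\e+O(t^2).\]
Letting $\eta\to0$ gives $J\le C\sqrt\e$.\qed

\section{Proof of Theorem \ref{thm:exact}}\label{sec:exact}

Write $p=x^*$. We may assume that the left-hand side is not $-\infty$. Let $r>0$ be so small that $f$ is bounded below on $B(p,2r)$, and choose $o$ with $d(p,o)<r$ and $f(o)<+\infty$. For $d(o,x)>r$, apply \eqref{eq:conv} from $o$ to $x$ at time $r/d(o,x)$. The intermediate point lies in $B(p,2r)$. It follows that $f\ge-C(1+q_o)$ on $M$, for some $C$.

Fix $\lambda\in(0,1)$ and put $\nu=(1-\lambda)\mu+\lambda\delta_o$. Then $f\ge-C'(1+\V_\nu)$ for some $C'$. For small $\tau>0$, we can thus choose a point $z_\tau$ that minimizes $f+\V_\nu/\tau$ up to $\tau^3$. For every $x$ with $f(x)<+\infty$,
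\[(1-C'\tau)\V_\nu(z_\tau)\le\V_\nu(x)+\tau\big(f(x)+C'+\tau^3\big).\]
Such points $x$ come arbitrarily close to $p$, so
\[\limsup_{\tau\to0}\V_\nu(z_\tau)\le\V_\nu(p)<(1-\lambda)\V^*_\mu+\lambda r^2.\]
On the other hand, $\V_\nu\ge(1-\lambda)\V^*_\mu+\lambda q_o$. For small $\tau$ we therefore have
\[z_\tau\in B(p,2r),\qquad|\V_\nu(z_\tau)-(1-\lambda)\V^*_\mu|\le\lambda r^2.\]

Apply Lemma \ref{lem:step} with $\nu'=\nu$, $t=\tau^2$ and $\eta=\tau^3$. By \eqref{eq:grad}, the term containing the gradient is non-positive. Hence
\[f(z_\tau)\le\int_Mf\dd\nu-\frac\alpha2\V_\nu(z_\tau)+O(\tau),\]
and so
\[\inf_{B(p,2r)}f\le(1-\lambda)\Big(\int_Mf\dd\mu-\frac\alpha2\V^*_\mu\Big)+\lambda\Big(f(o)+\frac{|\alpha|}2r^2\Big).\]
Let $\lambda\to0$, and then $r\to0$.\qed

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

\subsection{The exponent $1/3$}

We use the standard extremal example for the approximate Carath\'eodory theorem. Let $h=\e^{1/3}$ and $N\ge2/h^2$. Let $M$ be the convex hull of the canonical basis $e_1,\dots,e_N$ of $\R^N$, and let $\mu$ be uniform on this basis. Then $|x^*|^2=1/N$ and $\sigma\le1$. The function
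\[f(z):=(h-|z|^2/h)_+\]
is $2$-Lipschitz, vanishes at each $e_i$, and satisfies $f(x^*)\ge h/2$. For $z\in M$ and $z'=(1-t)z+te_i$, we have $|z'|^2\ge(1-t)^2|z|^2+t^2$. Hence
\[h-\frac{|z'|^2}h\le(1-t)^2\Big(h-\frac{|z|^2}h\Big)+2th-\frac{t^2}h\le(1-t)f(z)+h^3.\]
This proves (a).

\subsection{The exponent $1/2$}

We take a product of three slightly curved cones. In each factor, the apex obstructs the geodesic between one pair of atoms. Below, $\theta>0$ is small and $C,C_1,C_2$ are absolute constants. Given a geodesic $\gamma$, a time $t\in(0,1)$ and a scalar or vector valued map $F$, write
\[\Delta F:=(1-t)F(\gamma_0)+tF(\gamma_1)-F(\gamma_t).\]

\noindent\emph{Step 1: a cone.}
Let $\Sigma\subset\R^2$ be the open positive quadrant, and let $E_1,E_2$ be the open positive half-axes. Equip $\R^2$ with the length metric of
\[dx_1^2+dx_2^2+2\sin\theta\,\mathbf 1_\Sigma\,dx_1dx_2 .\]
This is a flat cone of angle $2\pi-\theta$ with apex $0$. The closed ball $X$ of radius $5$ about the apex is convex, so it has non-negative curvature. We keep $|\cdot|$ for the Euclidean norm.

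A geodesic of $X$ is either radial, or avoids the apex and meets each $E_j$ at most once, transversally. Near $E_1$, isometric coordinates $(x_1',x_2')$ are given by
\[x=(x_1',x_2')+(x_2')_+v_1,\qquad v_1:=(-\tan\theta,\sec\theta-1).\]
The same holds near $E_2$ with the coordinates exchanged, and with a corresponding vector $v_2$. Thus a geodesic is a polygonal line with $\ddot\gamma=\sum_{j=1}^2c_jv_j\delta_{s_j}$. Here $s_j$ is the time at which it crosses $E_j$, and $c_j\in[0,10]$ is its normal speed there. We set $c_j=0$ if there is no interior crossing. Consequently,
\[\Delta\,\mathrm{id}=W_1v_1+W_2v_2,\qquad W_j:=c_j\min\{(1-t)s_j,\,t(1-s_j)\}.\]
The linear form $u(x):=-x_1-x_2$ satisfies $u(v_j)=\theta+O(\theta^2)$. Therefore
\begin{equation}\label{eq:cone}
\Delta u\ge\frac\theta2(W_1+W_2),\qquad|\Delta\,\mathrm{id}|\le C\Delta u,\qquad|\Delta\,\mathrm{id}|\le C\theta t.
\end{equation}

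Let $\mathcal O$ be the open set of pairs $(a,b)\in\R^2\times\R^2$ such that $a_2b_2<0$ and the segment $[a,b]$ meets $E_1$. Membership in $\mathcal O$ is unchanged when $a$ and $b$ are multiplied by two positive numbers. Let $\omega$ be the Euclidean distance to the complement of $\mathcal O$. We claim that
\begin{equation}\label{eq:cross}
\omega\big((1-t)\gamma_0,\,t\gamma_1\big)\le C\big(\theta^{-1}\Delta u+\theta\big).
\end{equation}
Denote this pair by $(a,b)$. We may assume that it lies in $\mathcal O$. If the segment $[\gamma_0,\gamma_1]$ passes within $C\theta$ of the origin, translating it through the origin shows that $\omega(a,b)\le C\theta$. Otherwise, by \eqref{eq:cone}, the linear homotopy between this segment and $\gamma$ avoids the origin, so $\gamma$ crosses $E_1$. The second coordinate of the velocity of $\gamma$ is bounded by $c_1+C\theta$ throughout. Hence $\omega(a,b)\le\min\{|a_2|,|b_2|\}\le W_1+C\theta$, which proves the claim.

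\medskip\noindent\emph{Step 2: a barycenter in the cone.}
Put $\xi_1=(-1,0)$, $\xi_2=(-1,1)$ and $\xi_3=(2,-1)$, with indices taken modulo $3$. These vectors sum to zero. Let $o=-\rho(1,1)$, where $\rho=C_1\theta$.

Let $\gamma$ be a geodesic from $z\in X$ to $o+\xi_i$. By \eqref{eq:cone},
\[|\gamma_s-o-s\xi_i|\le|z-o|+s/2.\]
One coordinate of $o+s\xi_i$ equals $-\rho-s$. So $\gamma_s\in\Sigma$ forces $\rho+s/2\le|z-o|$, and $\gamma$ spends a time at most $2|z-o|^2/\rho$ in $\Sigma$. Comparing the energy of $\gamma$ with its Euclidean energy gives
\[d^2(z,o+\xi_i)\ge|z-o-\xi_i|^2-C\theta|z-o|^2/\rho,\]
with $C$ independent of $C_1$. Fix $C_1\ge C$ and sum over $i$. We get $\sum_id^2(z,o+\xi_i)\ge\sum_i|\xi_i|^2$. Equality holds at $z=o$, because the segments $[o,o+\xi_i]$ avoid $\Sigma$. Thus $o$ is a barycenter of the uniform measure on the points $o+\xi_i$.

\medskip\noindent\emph{Step 3: a planar function.}
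Let $Q$ be the linear map with $Q\xi_i=\xi_{i+1}$. Let $\ell_i$ be the linear form equal to $2$ at $\xi_i$ and to $-1$ at the two other vectors, and let $G$ be the median of $\ell_1,\ell_2,\ell_3$. Then $G$ is Lipschitz, $Q$-invariant and linear on each line through $0$, and $G(\xi_i)=-1$. Near $E_1$, it is a linear form minus $\frac32|x_2|$. It is locally convex away from the origin and the three rays $Q^{-j}E_1$. We claim that, for all $a,b\in\R^2$,
\begin{equation}\label{eq:median}
G(a+b)-G(a)-G(b)\le C\sum_{j=0}^2\omega(Q^ja,Q^jb).
\end{equation}

Let $Z$ be the set of pairs with $0\in[a,b]$, and let $h$ be the distance from $(a,b)$ to $Z$. The left-hand side vanishes on $Z$, so it is at most $Ch$. Now suppose that $(a,b)\notin Z$, and let $I$ be the set of $j$ such that $(Q^ja,Q^jb)\in\mathcal O$. The function $G(x)+\frac32\sum_{j\in I}|(Q^jx)_2|$ is convex on $[a,b]$. So the left-hand side is also at most $3\sum_{j\in I}m_j$, where $m_j:=\min\{|(Q^ja)_2|,|(Q^jb)_2|\}$. Finally, $\partial\mathcal O\subset Z\cup\{a_2b_2=0\}$, which gives $\min\{h,m_j\}\le C\omega(Q^ja,Q^jb)$ for $j\in I$. These three bounds prove \eqref{eq:median}.

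\medskip\noindent\emph{Step 4: the example.}
Let $M=X^3$ with the $\ell^2$ product metric, and write $z=(z^0,z^1,z^2)$. Let $\mu$ be uniform on the three points $y_i=(o+\xi_i,o+\xi_{i+1},o+\xi_{i+2})$. By Step 2, $x^*=(o,o,o)$ is a barycenter. Define
\[\pi_j(z):=Q^{-j}(z^j-o),\qquad U(z):=\sum_{j=0}^2u(z^j-o),\qquad D:=|\pi_1-\pi_0|+|\pi_2-\pi_0|.\]
Both $U$ and $D$ vanish at $x^*$ and at each $y_i$. Also $\pi_0(x^*)=0$ and $\pi_0(y_i)=\xi_i$.

Let $\gamma$ be a geodesic of $M$. Its components $\gamma^j$ are geodesics of $X$, so \eqref{eq:cone} gives $\Delta U\ge0$ and $\Delta D\ge-C\Delta U$. Put $a=(1-t)\pi_0(\gamma_0)$ and $b=t\pi_0(\gamma_1)$. Then $|\pi_0(\gamma_t)-a-b|\le C\theta$. The distance between the pairs $(Q^ja,Q^jb)$ and $((1-t)\gamma^j_0,t\gamma^j_1)$ is at most
\[C\big(\theta+(1-t)D(\gamma_0)+tD(\gamma_1)\big)=C\big(\theta+\Delta D+D(\gamma_t)\big).\]
Since $\omega$ is $1$-Lipschitz, \eqref{eq:cross} and \eqref{eq:median} provide a constant $C_2$ such that
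\[\Delta(G\circ\pi_0)\ge-C_2\big(\theta^{-1}\Delta U+\theta+\Delta D+D(\gamma_t)\big),\qquad\Delta D\ge-C_2\Delta U.\]
Define $f:=\max\{f_1,f_2\}$, where
\[f_1:=C_2U+\theta\,G\circ\pi_0+C_2\theta D,\qquad f_2:=C_2U+D-\theta .\]
Then $\Delta f_1\ge-C_2\theta(\theta+D(\gamma_t))$ and $\Delta f_2\ge0$. Wherever $f_1\ge f_2$, we have $D\le C\theta$. Using whichever of $f_1,f_2$ equals $f$ at $\gamma_t$, we conclude that $\Delta f\ge-C\theta^2$ along every geodesic. The function $f$ is $C$-Lipschitz, with $f(x^*)=0$ and $f(y_i)=-\theta$. Thus $J=\theta$ while $\e=C\theta^2$, which proves (b).

\subsection{Failure without semicontinuity}

If no non-constant geodesic has $p$ as an interior point, then $f=\mathbf 1_{\{p\}}$ is convex along every geodesic. Such points are common on convex surfaces \citep{Za}. To prove (c), we construct one that is the barycenter of three other points.

Let $M$ be the disc $\{r\le R\}$ with center $p$, where $R\le1/8$ is small. Equip it with the length metric given in polar coordinates by
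\[dr^2+\big(r-b(\vartheta)r^2\big)^2d\vartheta^2,\qquad b(\vartheta):=1-\cos3\vartheta .\]

\noindent\emph{Curvature.}
Let $\chi_j$ be smooth and vanish near $0$, with $0\le\chi_j''\le2$ and $\chi_j''=2$ on $[1/j,\infty)$. Replacing $r-br^2$ by $r-b\chi_j(r)$ gives a smooth metric on the disc. Its boundary is convex and its Gauss curvature is $b\chi_j''/(r-b\chi_j)\ge0$. Since $0\le r^2-\chi_j(r)\le2r/j$, the distances converge uniformly. Hence $M$ has non-negative curvature.

\medskip\noindent\emph{No geodesic passes through $p$.}
Geodesics issuing from $p$ are radial, and the metric is at most the Euclidean one. A geodesic through $p$ would therefore contain two opposite radial segments of some length $l>0$. As $b(\vartheta)+b(\vartheta+\pi)=2$, we have $b\ge1/2$ on a sector around one of them. Choose Cartesian coordinates in which that segment ends at $(l,0)$.

Consider the polygonal path through $(-l,0)$, $(0,h)$ and $(l,0)$, for small $h>0$. Its Euclidean length is at most $2l+h^2/l$. On its second side, parametrized by Euclidean arclength, $r^2|\dot\vartheta|$ is a constant $h'\ge h/2$. The speed in $M$ is thus at most $1-bh'^2/(2r)$. The part of this side with abscissa at least $Ch$ lies in the sector, for a suitable $C$. So the length of the path in $M$ is at most
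\[2l+h^2/l-c\,h^2\log\frac l{Ch}\]
for some $c>0$. This is less than $2l$ for small $h$, a contradiction.

\medskip\noindent\emph{The point $p$ is a barycenter.}
Let $\mu$ be uniform on the points $y_i$ with polar coordinates $(R,2\pi i/3)$, $i=0,1,2$. Put $m=1-\cos\vartheta$ and $u_0=r\cos\vartheta+10r^2m^2$. We have $b\le9m$ and $\sin^2\vartheta=m(2-m)$. Hence, away from $p$,
\begin{align*}
|\nabla u_0|^2&=(\cos\vartheta+20rm^2)^2+\sin^2\vartheta\,\Big(\frac{1-20rm}{1-rb}\Big)^2\\
&=1-40rm^2+2rb\sin^2\vartheta+O(r^2m^2)\\
&\le1-4rm^2+O(r^2m^2).
\end{align*}
For small $R$, the function $u_0$ is therefore $1$-Lipschitz. So are its images $u_i$ under the rotations of angle $2\pi i/3$, which are isometries. Since $u_i(y_i)=R$,
\[\V_\mu\ge\frac13\sum_{i=0}^2(R-u_i)^2\ge R^2+\Big(\frac12-O(R)\Big)r^2.\]
As $\V_\mu(p)=R^2$, the point $p$ is the unique barycenter when $R$ is small. This proves (c).\qed

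\appendix
\section{Appendix}\label{sec:app}

\subsection*{Proof of Lemma \ref{lem:hinge}}

We may assume that $a,b>0$. The comparison angle at $z$ between $w$ and $\gamma_s$, in the plane of curvature $-k^2$, is non-increasing in $s$. Let $\vartheta$ be its limit as $s\downarrow0$. The law of cosines gives $d_zq_w(\dot\gamma)=-2ab\cos\vartheta$. By monotonicity, $d(w,y)\le c(b)$, where $c(s)$ is the third side of the model triangle with sides $a$ and $s$ enclosing the angle $\vartheta$. This side is symmetric in $a$ and $s$, so it suffices to prove that
\[c(b)^2\le a^2-2ab\cos\vartheta+(1+ka)b^2.\]
This is clear if $k=0$ or $\vartheta\in\{0,\pi\}$. Otherwise, let $\varphi(s)$ be the angle opposite to the side $a$. Since $x\coth x\le1+x$,
\[(c^2/2)''=\cos^2\varphi+kc\coth(kc)\sin^2\varphi\le1+kc\sin\varphi .\]
By convexity of $\sinh$ on $\R_+$ and the law of sines,
\[\sinh(kc\sin\varphi)\le\sinh(kc)\sin\varphi\le\sinh(ka).\]
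Thus $(c^2/2)''\le1+ka$, and we integrate twice.\qed

\subsection*{Proof of Lemma \ref{lem:descent}}

We drop the index $\nu$, put $\Lambda=\Lambda(z)$, and assume that $S(z)>0$. Let $0<a<S(z)$ and $\phi(r):=2ar-\Lambda r^2$. It suffices to show that
\[\inf_{B(z,s)}\V\le\V(z)-\phi(s),\]
and then to let $a\uparrow S(z)$. As $\phi$ is maximal at $a/\Lambda$, we may assume that $s\le a/\Lambda$.

Consider the continuous, non-negative function $\Phi=\V+\phi(d(z,\cdot))$ on the complete space $B(z,s)$. Since $a<S(z)$, we have $\inf\Phi<\V(z)-\eta$ for some $\eta>0$. The variational principle of \citet{Ek} provides $w\in B(z,s)$ such that
\[\Phi(w)<\V(z)-\eta,\qquad\Phi\ge\Phi(w)-\frac\eta s\,d(w,\cdot)\ \text{ on }B(z,s).\]
Put $r=d(z,w)$. As $\phi(r)\ge0$, we have $\V(w)\le\V(z)$ and $\Lambda(w)\le\Lambda$. If $r<s$, the second property gives $2S(w)\le\phi'(r)+\eta/s$. Then \eqref{eq:upper}, based at $w$, yields
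\[\V(z)\le\V(w)+r\phi'(r)+\eta+\Lambda r^2=\Phi(w)+\eta<\V(z).\]
This is impossible. So $r=s$ and $\V(w)\le\V(z)-\phi(s)$, as required. The last assertion of the lemma is the case $s=S(z)/\Lambda$.\qed

\subsection*{Proof of Lemma \ref{lem:cycle}}

Implied constants depend only on $N$, $k$ and $C_0$. Put
\[B=B(p,(2N+1)t),\qquad H_i:=\lambda_i\big(q_{y_i}-q_{y_i}(p)\big),\qquad c_i:=\lambda_i^2q_{y_i}(p).\]
Then $\sum_iH_i=\V_\nu-1$. Both $\lambda_iq_{y_i}(p)$ and $\lambda_id(p,y_i)$ are at most $1$. Hence $\lambda_id(\cdot,y_i)\le2$ and $H_i=O(t)$ on $B$. In particular, each move has length at most $2t$, which proves that $z_i\in B(p,(2i+1)t)$.

Lemma \ref{lem:descent} with $s=t$ gives $S_\nu(p)=O(t)$. By \eqref{eq:upper} and the hypothesis, $\V_\nu=1+O(t^2)$ on $B(p,Rt)$. A second use of Lemma \ref{lem:descent} gives $S_\nu=O(t)$ on $B$.

\medskip\noindent\emph{Step 1: first derivatives.}
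Let $z,w\in B$, and let $\beta$ be given by Lemma \ref{lem:beta} for $F=q_w$ at $z$. For any geodesic $\gamma$ from $z$ to $y_i$, Lemmas \ref{lem:hinge} and \ref{lem:beta} give
\[H_i(w)-H_i(z)-(1+2k)d^2(z,w)\le\lambda_id_zq_w(\dot\gamma)\le\lambda_i\beta(y_i).\]
Summed over $i$, the left-hand sides give $\V_\nu(w)-\V_\nu(z)+O(t^2)=O(t^2)$. The right-hand sides sum to at most $2S_\nu(z)d(z,w)=O(t^2)$. Each of the $N$ gaps between the two sides is non-negative, and is therefore $O(t^2)$. Thus
\begin{equation}\label{eq:der}
\lambda_id_zq_w(\dot\gamma)=H_i(w)-H_i(z)+O(t^2).
\end{equation}

\noindent\emph{Step 2: one move.}
Call $(z,z')$ an $i$-move if $z'=\gamma_{\lambda_it}$ for a geodesic $\gamma$ from $z$ to $y_i$ with $\gamma([0,\lambda_it])\subset B$. For $0\le s\le\lambda_it$,
\begin{equation}\label{eq:own}
H_i(\gamma_s)-H_i(z)=(s^2-2s)\lambda_iq_{y_i}(z)=-2s\lambda_iq_{y_i}(p)+O(t^2).
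\end{equation}
Let $w\in B$, and apply \eqref{eq:der} to the part of $\gamma$ between $\gamma_s$ and $y_i$. We find that
\begin{align*}
\lambda_i\frac{\mathrm d^+}{\mathrm ds}q_w(\gamma_s)&=\frac{H_i(w)-H_i(\gamma_s)+O(t^2)}{1-s}\\
&=H_i(w)-H_i(z)+2s\lambda_iq_{y_i}(p)+O(t^2).
\end{align*}
Integrating over $[0,\lambda_it]$ and dividing by $\lambda_i$, we obtain
\begin{equation}\label{eq:move}
d^2(z',w)=d^2(z,w)+t\big(H_i(w)-H_i(z)\big)+c_it^2+O(t^3).
\end{equation}

\noindent\emph{Step 3: symmetry.}
Let $(z,z')$ be an $i$-move and let $(w,w')$ be a $j$-move. We can compute $d^2(z',w')$ by applying \eqref{eq:move} twice, in either order. Up to $O(t^3)$, the quantity $d^2(z',w')-d^2(z,w)-(c_i+c_j)t^2$ equals both
\[t\big(H_i(w')-H_i(z)+H_j(z)-H_j(w)\big)\]
and
\[t\big(H_j(z')-H_j(w)+H_i(w)-H_i(z)\big).\]
Consequently,
\[H_i(w')-H_i(w)=H_j(z')-H_j(z)+O(t^2).\]
For each $i$, fix an $i$-move $(p,p_i)$ and put $g_{ij}:=H_j(p_i)$. We have shown that every $j$-move changes $H_i$ by $g_{ij}+O(t^2)$. Applying this to $(p,p_j)$, and using \eqref{eq:own}, we get
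\[g_{ji}=g_{ij}+O(t^2),\qquad g_{ii}=-2c_it+O(t^2).\]
Moreover, $\sum_jg_{ij}=\V_\nu(p_i)-1=O(t^2)$.

\medskip\noindent\emph{Step 4: the cycle.}
By Step 3, $H_i(z_{i-1})=H_i(z_0)+\sum_{j<i}g_{ij}+O(t^2)$. Summing \eqref{eq:move} with $w=p$ therefore gives
\begin{align*}
q_p(z_N)-q_p(z_0)&=-t\sum_iH_i(z_0)-t\sum_{j<i}g_{ij}-\frac t2\sum_ig_{ii}+O(t^3)\\
&=-t\big(\V_\nu(z_0)-1\big)-\frac t2\sum_{i,j}g_{ij}+O(t^3).
\end{align*}
All three terms are $O(t^3)$.\qed

\subsection*{Proof of Lemma \ref{lem:atoms}}

Put $\Lambda=1+k$ and $s_j=2^js$, and let $l\ge1$ be the least integer with $s_l>1$. By the Bishop--Gromov inequality for Alexandrov spaces \citep[Chapter 10]{BBI}, each ball $B(p,s_j)$ with $j<l$ contains an $s_j/8$-net $P_j$ with at most $m=m(n,k)$ points.

For each point $z$ of these nets, fix a geodesic $\gamma^z$ from $p$ to $z$ and put
\[\psi_z(y):=q_y(p)+d_pq_y(\dot\gamma^z)+(1+k\,d(p,y))\,d^2(p,z)-q_y(z).\]
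By Lemma \ref{lem:hinge}, $\psi_z\ge0$. Since $p$ is a barycenter, $\V_\mu(z)\ge1$, and \eqref{eq:upper} gives $d_p\V_\mu\le0$. Hence $\int\psi_z\dd\mu\le\Lambda d^2(p,z)$. It follows that the single function
\[\Psi:=\sum_{1\le j<l}8^{-j}\sum_{z\in P_j}\psi_z\]
satisfies $\int\Psi\dd\mu\le m\Lambda s^2$.

The mean of an integrable map with values in $\R^{m+3}$ is a convex combination of at most $m+4$ of its values on any prescribed set of full measure \citep{Ri}. So there is a probability measure $\nu$, carried by at most $N=m+4$ points of $A$, that gives the same integrals as $\mu$ to $f$, $q_p$, $\Psi$ and the functions $q_z$, $z\in P_0$. In particular, $\V_\nu(p)=1$. Put
\[D_j:=1-\inf_{B(p,s_j)}\V_\nu\in[0,1],\qquad e_j:=\max_{P_j}(1-\V_\nu).\]
It remains to bound $D_0$.

Let $j<l$, and let $w\in B(p,s_j)$ satisfy $\V_\nu(w)\le1$, so that $\Lambda_\nu(w)\le\Lambda$. Lemma \ref{lem:descent} gives $2s_jS_\nu(w)\le D_{j+1}+\Lambda s_j^2$. Apply \eqref{eq:upper}, based at $w$, to a point of $P_j$ within $s_j/8$ of $w$. Taking the supremum over $w$, we obtain
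\begin{equation}\label{eq:rec}
D_j\le e_j+\tfrac18D_{j+1}+\Lambda s_j^2 .
\end{equation}

We have $e_0\le0$, because $\V_\nu=\V_\mu$ on $P_0$. For the other nets, the definition of $\psi_z$ gives
\[1-\V_\nu(z)\le\int_M\psi_z\dd\nu+2S_\nu(p)d(p,z),\]
and Lemma \ref{lem:descent} gives $2sS_\nu(p)\le D_0+\Lambda s^2$. Thus, for $1\le j<l$,
\[e_j\le\sum_{z\in P_j}\int_M\psi_z\dd\nu+2^j(D_0+\Lambda s^2).\]
We now iterate \eqref{eq:rec} and use $8^{-l}D_l\le s^2$. This yields
\[D_0\le\int_M\Psi\dd\nu+\frac13(D_0+\Lambda s^2)+2\Lambda s^2+s^2.\]
Since $\int\Psi\dd\nu=\int\Psi\dd\mu\le m\Lambda s^2$, we conclude that $D_0\le\frac32(m+4)\Lambda s^2$.\qed

\end{document}
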